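# A short proof of convergence for the constrained heavy ball with friction system

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous donnons une démonstration courte d'un théorème d'Attouch et Alvarez sur le système gradient-projection du second ordre, sous leurs hypothèses, rappelées ci-dessous. Pour $\gamma>\sqrt2$, la distance entre deux trajectoires n'augmente jamais, si on la mesure avec une norme convenable sur l'espace des phases. Il suffit alors de comparer une trajectoire aux équilibres, puis à ses propres translatées.

**Abstract.** Let $\Phi$ be a convex function with $L$-Lipschitz gradient on a real Hilbert space, attaining its minimum over a closed convex set $C$. Attouch and Alvarez proved that, for $\gamma>\sqrt2$ and $0<\mu\le 2/L$, every solution of
$$\ddot u+\gamma\dot u+u-\mathrm{proj}_C(u-\mu\nabla\Phi(u))=0$$
converges weakly to a minimizer of $\Phi$ over $C$, while $\dot u$ and $\ddot u$ are square integrable and tend to zero. We give a short, self-contained proof of the full statement. Squaring the equation for the difference of two solutions shows that their distance, in a suitable norm on phase space, never increases. We then compare a solution with the equilibria and with its own time shifts. The proof also covers $\ddot u+\gamma\dot u+u=Tu$, with $\gamma>\sqrt2$, for any nonexpansive map $T$ that has a fixed point.

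**AMS classification:** 34D05, 34G20, 47H09, 90C25.

**Key words:** Heavy ball with friction, gradient-projection system, nonexpansive map, contraction in phase space, weak convergence.

## 1 Introduction

Let $H$ be a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Given a smooth convex function $\Phi:H\to\mathbb R$ and a nonempty closed convex set $C\subset H$, consider the problem
$$(\mathcal P)\qquad \min\{\Phi(x):x\in C\}.$$
Its solutions are the fixed points of $Tx=\mathrm{proj}_C(x-\mu\nabla\Phi(x))$, where $\mu>0$. They are therefore the equilibria of the damped system
$$\ddot u+\gamma\dot u+u=Tu. \tag{1}$$

Antipin [2] studied this system, and Alvarez [1] proved weak convergence of its trajectories when $C=H$. Attouch and Alvarez [3, Theorem 3.1] proved it for general $C$, assuming that $(\mathcal P)$ has a solution, $\nabla\Phi$ is $L$-Lipschitz, $\mu\le2/L$ and $\gamma>\sqrt2$. Attouch and Maingé [4] extended the result to the sum of a cocoercive operator and a convex gradient. Boţ and Csetnek [7] allowed time-dependent coefficients. Their argument, specialized to (1), is the simplest earlier proof that we know.

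The proofs in [3], [4] and [7] share one plan. The cocoercivity of $I-T$ gives a second-order differential inequality for $h=\frac12|u-z|^2$, where $z$ is an equilibrium. Three stages follow.

- A Gronwall argument bounds $u$. This is used to bound $\dot u$, then $\dot h$, and finally the $L^2$ norms of $\dot u$ and $\ddot u$.
- The limits $\dot u\to0$ and $\ddot u\to0$ are proved separately. The first comes from a lemma on the decay of integrable functions. For the second, [3] solves an auxiliary differential equation, while [4] and [7] establish further regularity and use such a lemma again.
- The weak-strong closedness of maximal monotone graphs and Opial's lemma give weak convergence.

We instead compare *two arbitrary solutions* of (1). A single identity shows that their distance is nonincreasing for the norm on $H\times H$ whose square is $\gamma|x|^2+2\langle x,y\rangle+\gamma|y|^2$. Since the decreasing quantity is a norm, the first stage reduces to one integration. Since a time shift of a solution is a solution, the norm of $(\dot u,\ddot u)$ is itself nonincreasing, which replaces the whole second stage. The third stage is done directly by expanding a square. No Gronwall argument, decay lemma or theory of monotone operators is needed. Beyond calculus and the basic properties of projections, we use only the Cauchy–Lipschitz theorem and the weak sequential compactness of closed balls.

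The ingredients have precedents. When one of the two solutions is constant, our inequality (4) is inequality (9) of [3], although the Lyapunov function is not treated there as a squared norm. Bolley, Guillin and Malrieu [6, Proposition 8] compare two solutions of a kinetic equation using quadratic forms of this same shape, an idea they trace to Talay and Villani. They obtain exponential contraction for small Lipschitz perturbations of a linear force. The time-shift argument is classical for first-order equations, see Brezis [9], and our treatment of weak cluster points is that of Opial [12]. Our contribution is to observe that this contraction method applies to (1) throughout the range $\gamma>\sqrt2$, for a merely nonexpansive $T$, and that it makes the intermediate estimates unnecessary. We do not treat the more general systems of [4] and [7].

## 2 A phase-space formulation of problem $(\mathcal P)$

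We work under the following hypothesis.

**(H)** The function $\Phi:H\to\mathbb R$ is convex and differentiable, and $\nabla\Phi$ is $L$-Lipschitz. The set $C\subset H$ is nonempty, closed and convex. The parameter $\mu>0$ satisfies $\mu L\le2$.

Let $S=\mathrm{Argmin}_C\,\Phi$. A map is called *nonexpansive* if it is $1$-Lipschitz. The first lemma is classical, and its core is the Baillon–Haddad theorem [5]. We include the standard argument (see [11, Theorem 2.1.5]) so that the proof is complete.

**Lemma 2.1** *Under (H), the map $Tx=\mathrm{proj}_C(x-\mu\nabla\Phi(x))$ is nonexpansive, and its set of fixed points is $S$.*

**Proof of lemma 2.1.** By the variational characterization of the projection, $Tx=x$ means that $x\in C$ and $\langle\nabla\Phi(x),y-x\rangle\ge0$ for all $y\in C$. By convexity, this is equivalent to $x\in S$.

Given $x,y\in H$, put $d=\nabla\Phi(y)-\nabla\Phi(x)$ and $p=y-\frac\mu2d$. Convexity at $x$, and Taylor's formula at $y$ with $L/2\le1/\mu$, give
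$$\Phi(x)+\langle\nabla\Phi(x),p-x\rangle\le\Phi(p)\le\Phi(y)+\langle\nabla\Phi(y),p-y\rangle+\tfrac1\mu|p-y|^2.$$
Hence
$$\tfrac\mu4|d|^2\le\Phi(y)-\Phi(x)-\langle\nabla\Phi(x),y-x\rangle.$$
Adding the same inequality with $x$ and $y$ exchanged, we get $\frac\mu2|d|^2\le\langle d,y-x\rangle$, that is, $|y-x-\mu d|\le|y-x|$. As $\mathrm{proj}_C$ is nonexpansive, $|Ty-Tx|\le|y-x|$. ∎

For $\gamma>1$, equip the phase space $H\times H$ with
$$\|(x,y)\|^2:=\gamma|x|^2+2\langle x,y\rangle+\gamma|y|^2. \tag{2}$$
This defines a Hilbert norm equivalent to the usual one, because
$$(\gamma-1)(|x|^2+|y|^2)\le\|(x,y)\|^2\le(\gamma+1)(|x|^2+|y|^2). \tag{3}$$

**Lemma 2.2** *Let $T:H\to H$ be nonexpansive and let $\gamma>\sqrt2$. The difference $w=u-v$ of two $\mathcal C^2$ solutions of (1) satisfies*
$$\frac d{dt}\|(w,\dot w)\|^2+(\gamma^2-2)|\dot w|^2+|\ddot w|^2\le0. \tag{4}$$
*In particular, $\|(w,\dot w)\|$ is nonincreasing.*

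**Proof of lemma 2.2.** By (2),
$$\frac d{dt}\|(w,\dot w)\|^2=2\gamma\langle w,\dot w\rangle+2\langle w,\ddot w\rangle+2\gamma\langle\dot w,\ddot w\rangle+2|\dot w|^2.$$
The left side of (4) therefore equals
$$|\ddot w+\gamma\dot w+w|^2-|w|^2=|Tu-Tv|^2-|u-v|^2\le0.\qquad ∎$$

## 3 The main result

**Theorem 3.1** (Attouch–Alvarez [3]) *Assume (H), $S\ne\emptyset$ and $\gamma>\sqrt2$. For all $u_0,v_0\in H$, the Cauchy problem*
$$\ddot u+\gamma\dot u+u-\mathrm{proj}_C(u-\mu\nabla\Phi(u))=0,\qquad u(0)=u_0,\quad\dot u(0)=v_0,$$
*has exactly one solution $u\in\mathcal C^2([0,+\infty[;H)$. Moreover:*

*(i) $\dot u$ and $\ddot u$ belong to $L^2(0,+\infty;H)$;*

*(ii) $\dot u(t)\to0$ and $\ddot u(t)\to0$ strongly as $t\to+\infty$;*

*(iii) $u(t)$ converges weakly to a point of $S$ as $t\to+\infty$.*

**Proof of theorem 3.1.** By lemma 2.1, the equation is (1) with $T$ nonexpansive and $\mathrm{Fix}\,T=S$. The vector field $F(x,y)=(y,Tx-x-\gamma y)$ is globally Lipschitz, so the Cauchy–Lipschitz theorem gives a unique global solution. Write $U=(u,\dot u)$, a $\mathcal C^1$ curve in $H\times H$.

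*(i) Comparison with an equilibrium.* Let $z\in S$, and apply lemma 2.2 with the constant solution $v=z$. Then $\|(u-z,\dot u)\|$ is nonincreasing, so $u$ is bounded by (3). Integrating (4) gives
$$\int_0^{+\infty}\big((\gamma^2-2)|\dot u|^2+|\ddot u|^2\big)\,dt\le\|(u_0-z,v_0)\|^2,$$
which proves (i).

*(ii) Comparison with a time shift.* For $\varepsilon>0$, apply lemma 2.2 with the solution $v=u(\cdot+\varepsilon)$:
$$\|U(t+\varepsilon)-U(t)\|\le\|U(s+\varepsilon)-U(s)\|\qquad(0\le s\le t).$$
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ shows that $\|\dot U\|=\|(\dot u,\ddot u)\|$ is nonincreasing. It is square integrable by (i) and (3), so it tends to zero. This proves (ii).

*(iii) Weak cluster points.* Since $u$ is bounded, it suffices to show that it has only one weak sequential cluster point as $t\to+\infty$, and that this point lies in $S$. Suppose that $t_n\to+\infty$ and $u(t_n)\rightharpoonup p$. For every $q\in H$,
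$$|u(t_n)-q|^2-|u(t_n)-p|^2=|p-q|^2+2\langle u(t_n)-p,p-q\rangle\longrightarrow|p-q|^2. \tag{5}$$

First take $q=Tp$. By (1) and (ii), $u-Tu\to0$, so
$$|u(t_n)-Tp|\le|Tu(t_n)-Tp|+o(1)\le|u(t_n)-p|+o(1).$$
As $u$ is bounded, the limit in (5) is at most zero. Thus $Tp=p$, and every cluster point lies in $S$.

Next let $q$ be any cluster point. For $z\in S$, the quantity $\|(u-z,\dot u)\|^2$ is nonincreasing, and by (ii) it equals $\gamma|u-z|^2+o(1)$. Hence $|u(t)-z|^2$ converges. In particular, $|u(t)-q|^2-|u(t)-p|^2$ has a limit $\ell$. By (5), $\ell=|p-q|^2$. Exchanging $p$ and $q$ gives $-\ell=|p-q|^2$. Therefore $p=q$. ∎

**Remarks:** 1) The monotonicity found in step (ii) also gives a rate:
$$t\,\|\dot U(t)\|^2\le2\int_{t/2}^t\|\dot U(s)\|^2ds\longrightarrow0.$$
So $|\dot u(t)|$, $|\ddot u(t)|$ and $|u(t)-Tu(t)|$ are all $o(t^{-1/2})$. For the corresponding rate in first-order systems, see [8].

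2) The proof used only that $T$ is nonexpansive and has a fixed point. It therefore also proves the second theorem of [3]. The assumption $\mathrm{Fix}\,T\ne\emptyset$ is implicit there, and is necessary for the conclusion.

**Theorem 3.2** (Attouch–Alvarez [3]) *Let $T:H\to H$ be nonexpansive with $\mathrm{Fix}\,T\ne\emptyset$, and let $\gamma>\sqrt2$. For all $u_0,v_0\in H$, equation (1) has exactly one solution $u\in\mathcal C^2([0,+\infty[;H)$ with $u(0)=u_0$ and $\dot u(0)=v_0$. It satisfies (i), (ii) and (iii) of theorem 3.1, with $S=\mathrm{Fix}\,T$.*

**Remark:** In [3], theorem 3.2 is presented as a second-order counterpart of Bruck's theorem [10]. Lemma 2.2 explains the resemblance. Put $c=\min\{\gamma^2-2,1\}/(\gamma+1)$, and let $[\cdot,\cdot]$ be the scalar product associated with (2). Apply (4) at $t=0$ to the solutions with initial data $X,Y\in H\times H$. With (3), this gives
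$$2[X-Y,FX-FY]+c\,\|FX-FY\|^2\le0.$$
Equivalently, $R=I+cF$ is nonexpansive for $\|\cdot\|$. Equation (1) reads
$$c\,\dot U+U-RU=0,$$
so in the norm (2) it is itself a first-order system of the type studied by Bruck.
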